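\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\By}{{\boldsymbol{y}}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Cs}{C_{\mathrm{sol}}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\title{Almost sure polynomial stability at all wavenumbers for star-shaped refractive scatterers with algebraically decaying random shape modes}
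\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Helmholtz equation $\Delta u+k^2nu=-f$ in two and three dimensions, where $n=n_i>1$ inside a star-shaped inclusion and $n=1$ outside. The radius of the inclusion is a Fourier or spherical harmonics series with independent, uniformly distributed coefficients. In this setting total internal reflection traps waves: for every smooth inclusion with positive curvature, the solution operator is known to grow faster than any power of $k$ along a sequence of wavenumbers. Shape uncertainty quantification at high frequency has therefore relied on nontrapping assumptions. We prove that the randomness of the interface rules out such growth. If the amplitudes of the modes satisfy $cj^{-p'}\le b_j\le Cj^{-p}$ with $p'\ge p>3/2$, then for almost every realization the solution operator is bounded polynomially in $k$, simultaneously for all $k\ge1$. The nominal radius is any positive $C^{1,\gamma}$ function, no convexity is needed, and the variations may reach half of the smallest nominal radius. The lower bound on $b_j$ cannot be omitted. We deduce an almost sure polynomial resonance-free region. We also obtain ReLU networks of polynomial size which approximate point values of the field amplitude on a whole band of wavenumbers, outside one set of shapes of small probability.
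\end{abstract}

\section{Introduction}

The shape of a scatterer is seldom known exactly. In shape uncertainty quantification it is described by a parameter $\By$ in a cube of high or infinite dimension, and one looks for a cheap \textsl{surrogate} of the map from $\By$ to a quantity of interest. Error estimates for surrogates start from a stability bound for the scattering problem. This work is about that bound, for a penetrable scatterer which is optically denser than its surroundings.

Scarabosio \cite{Sca} proposed deep neural networks as surrogates for point values of the field near a random interface whose Fourier modes decay like $j^{-p}$. In her experiments the error appears to grow polynomially with the wavenumber. Both theory and experiments in \cite{Sca} assume that the problem is nontrapping, because a network trained on finitely many samples is not expected to capture resonant shapes. The frequency-explicit analysis of \cite{HSS} assumes the same, and \cite{HSSS} works at low frequency. When only the refractive index jumps, the assumption reads $n_i\le1$. Under it, Moiola and Spence \cite{MS} proved a bound which is uniform in $k$ and over star-shaped scatterers of a given size. It excludes, for instance, a glass particle in air.

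There is a good reason for the restriction. If $n_i>1$ and the interface is smooth with positive curvature, Popov and Vodev \cite{PV} showed that resonances approach the real axis faster than any power of $k$. For a ball the solution operator grows exponentially along a sequence of wavenumbers \cite{Cap}, which matches the upper bound of Bellassoued \cite{Bel} for smooth obstacles. Lafontaine, Spence and Wunsch \cite{LSW} proved a polynomial bound after removing a set of wavenumbers of small measure. That set depends on the obstacle, and their result does not limit the height of the peaks inside it. In \cite[Sect.~1.3]{HSS} these peaks, called quasi-resonances, are identified as the obstruction to surrogate modeling for $n_i>1$.

In optics it is well known, from experiments and from perturbative calculations around a disc, that surface roughness limits the lifetime of trapped modes \cite{BJP}. On the mathematical side, generic perturbations are known to remove embedded eigenvalues \cite{AHS} and to make resonances simple \cite{Xio}. These are qualitative statements. We are not aware of a published polynomial bound, valid at all wavenumbers, for a random or generic penetrable obstacle with $n_i>1$.

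We work with the interface model of \cite{Sca} and with its three-dimensional analogue. The amplitudes of the modes lie between two negative powers of $j$, the upper bound being $Cj^{-p}$ with $p>3/2$, and only the refractive index jumps. Our contributions are: (1) almost every interface has a polynomially bounded solution operator, with no exceptional wavenumbers, and hence a polynomial resonance-free region; (2) a quantitative version holds for the expansion truncated after $d$ terms, for large wavenumbers up to a power of $d$; (3) outside one set of shapes of small probability, point values on a whole band of wavenumbers have neural network surrogates of polynomial size. If the same model is run with small amplitudes that decay faster than every power, around a ball, then (1) fails for \textsl{every} realization. Our exponents are not explicit.

A probability bound at each fixed wavenumber is not enough for (1), since moving the interface may only shift a quasi-resonance to a nearby wavenumber. We have to show that trapped modes start to radiate. As in the Fermi golden rule, the first variation of the radiated amplitude is an integral of $uv$ over the interface, where $u$ is the trapped mode and $v$ is a wave excited from outside. For large shape variations we have no description of either function. The central step is to prove that $v$ can nevertheless be chosen so that the Cauchy data of $u$ and of $v$ are bounded below by a power of $k^{-1}$ \textsl{at the same point} of the interface.

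Several tools are borrowed. We use complex source beams \cite{Des}, the weighted frequency function of \cite{Kuk,Zhu}, and an iteration inspired by Logunov's hyperplane lemma \cite{Log}. Our level spacing estimate adapts the rank-one idea behind Minami's estimate \cite{Min,CGK}.

Section~\ref{sec:model} describes the model and states the main theorem. Section~\ref{sec:det} contains the deterministic estimates, and Section~\ref{sec:prob} the probabilistic ones together with the proof of the theorem. Section~\ref{sec:NN} treats surrogates, and we end with some conclusions.

\section{The stochastic transmission problem}\label{sec:model}

Subsection~\ref{ssec:interface} introduces the random interface and Subsection~\ref{ssec:pb} the scattering problem. The main result is stated in Subsection~\ref{ssec:main}.

\subsection{Parametrization of the interface}\label{ssec:interface}

Let $m\in\{2,3\}$ be the space dimension and $\bbS$ the unit sphere of $\bbR^m$. Let $(\psi_j)_{j\ge1}$ be real spherical harmonics which form an orthogonal basis of the mean-zero functions in $L^2(\bbS)$. We order them by their degree $\ell_j$ and normalize them by $\|\psi_j\|_{L^\infty}=1$. For $m=2$ one can take the sines and cosines of \cite{Sca}. We use the standard bounds
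\[
\ell_j\le j^{1/(m-1)},\qquad \|\psi_j\|_{C^t}\le C\ell_j^{\,t}\quad(0\le t\le2),\qquad \|\psi_j\|_{L^2}^2\ge c/\ell_j .
\]
The number $d_J$ of indices with $\ell_j\le J$ satisfies $J\le d_J\le3J^2$. For $d\in\mathbb N\cup\{\infty\}$, let $\mu$ be the uniform product measure on $\mathcal P_d=[-1,1]^d$, and set
\[
r(\By;\theta)=r_0(\theta)+\sum_{j=1}^d b_jy_j\psi_j(\theta),\qquad \By\in\mathcal P_d,\quad\theta\in\bbS .
\]

\begin{assumption}\label{ass}
We have $r_0\in C^{1,\gamma}(\bbS)$ for some $\gamma\in(0,1)$, and $r_0^-:=\min r_0>0$. There are $p'\ge p>3/2$ and $C_b\ge1$ such that
\[
C_b^{-1}j^{-p'}\le b_j\le C_bj^{-p}\quad\text{for all }j\ge1,\qquad \sum_{j\ge1}b_j\le r_0^-/2 .
\]
\end{assumption}

This covers the amplitudes used in the experiments of \cite{Sca} for $p=2$ and $p=3$. We choose the unit of length so that $r(\By;\theta)\le1$ for all $\By$ and $\theta$.

We decrease $\gamma$, if necessary, so that the following holds. If $m=3$ or $p>2$, then $\|r(\By)\|_{C^{1,\gamma}}$ is bounded uniformly in $\By$ and $d$, by absolute convergence. If $m=2$ and $3/2<p\le2$, this norm is almost surely finite. The latter follows for $\gamma<p-3/2$ from Khintchine's inequality and Kolmogorov's continuity criterion, applied to the differentiated series.

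\subsection{Model problem}\label{ssec:pb}

A radius $r$ defines the scatterer $D_i=\{t\theta:0\le t<r(\theta)\}$, its boundary $\Gamma$ with outer normal $\nu$, and the coefficient
\[
n_r=n_i\quad\text{in }D_i,\qquad n_r=1\quad\text{in }\bbR^m\setminus D_i .
\]
The constant $n_i>1$ is fixed throughout. Let $B_R$ be the ball of radius $R$ about the origin. For $k>0$ and $f\in L^2(B_1)$, the problem
\begin{equation}\label{eq:helm}
\Delta u+k^2n_ru=-f\quad\text{in }\bbR^m,\qquad \partial_{|x|}u-\ii ku=o\bigl(|x|^{-(m-1)/2}\bigr)\quad\text{as }|x|\to\infty,
\end{equation}
has a unique solution $u=R_r(k)f\in H^2_{\rm loc}(\bbR^m)$; see \cite[Lemma~2.2]{MS}. In the notation of \cite{Sca}, this is the case $\alpha_i=1$, $\kappa_o=k$, $\kappa_i^2=n_ik^2$, which violates the nontrapping condition $\kappa_i^2/\kappa_o^2\le\alpha_i$. We study
\[
\Cs(r,k):=\|R_r(k)\|_{L^2(B_1)\to L^2(B_1)} .
\]

The outgoing fundamental solution is $G_k(|x|)$, with $G_k(t)=\frac{\ii}4H_0^{(1)}(kt)$ for $m=2$ and $G_k(t)=e^{\ii kt}/(4\pi t)$ for $m=3$. Let $T_k\phi=k^2G_k*((n_r-1)\phi)$ on $L^2(B_1)$. Problem \eqref{eq:helm} is equivalent to the Lippmann--Schwinger equation $(I-T_k)u=G_k*f$. Hence $\Cs(r,\cdot)$ is continuous on $(0,\infty)$, and
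\begin{equation}\label{eq:LS}
(I-T_k)^{-1}=I+k^2R_r(k)(n_r-1).
\end{equation}
The \textsl{resonances} in $\re k>0$ are the complex $k$ for which $I-T_k$ is not invertible.

\subsection{Wavenumber dependence of the solution operator}\label{ssec:main}

\begin{theorem}\label{thm:main}
Let $m\in\{2,3\}$, $n_i>1$, and let Assumption~\ref{ass} hold.
\begin{enumerate}[(i)]
\item For all $\Lambda,M\ge1$ there are $N$ and $K_0$ such that, for $K\ge K_0$ and $K^N\le d\le\infty$,
\[
\mu\Bigl\{\By\in\mathcal P_d:\ \|r(\By)\|_{C^{1,\gamma}}\le\Lambda\ \text{ and }\sup_{K\le k\le2K}\Cs(r(\By),k)>K^N\Bigr\}\le K^{-M}.
\]
\item Let $d=\infty$. For $\mu$-almost every $\By$ there are finite $C(\By)$ and $N$ such that
\begin{equation}\label{eq:main}
\Cs(r(\By),k)\le C(\By)\,k^N\qquad\text{for all }k\ge1 .
\end{equation}
The exponent depends on $\By$ only through an upper bound for $\|r(\By)\|_{C^{1,\gamma}}$. In particular, it is deterministic if $m=3$ or $p>2$.
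\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:res}
Whenever \eqref{eq:main} holds with $N\ge0$, and thus almost surely for $d=\infty$, there is $c(\By)>0$ such that no resonance lies in
$\{\re k\ge1,\ |\im k|\le c(\By)(\re k)^{-N-4}\}$.
\end{corollary}

\begin{proof}
For real $k\ge1$, \eqref{eq:LS} bounds $\|(I-T_k)^{-1}\|$ by a multiple of $k^{N+2}$. For $\re k\ge1$ and $|\im k|\le1$, the explicit kernel gives $\|\partial_kT_k\|\le C|k|^2$. A Neumann series concludes the proof.
\end{proof}

\begin{remark}
The lower bound on $b_j$ cannot be omitted. By \cite[Thm.~1.1]{PV}, a $C^\infty$ interface with positive curvature has resonances $k_j$ with $\re k_j\to\infty$ and $\im k_j=O(|k_j|^{-\infty})$. By the proof of Corollary~\ref{cor:res}, it violates \eqref{eq:main} for every $N$. Let $r_0$ be constant and $\sum_jb_j\ell_j^2$ small. If $d<\infty$, or if $b_j$ decays faster than every power, then every realization is such an interface. If instead $b_j$ decays algebraically, the finitely supported $\By$ still give such interfaces, so the null set in Theorem~\ref{thm:main}(ii) is dense.
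\end{remark}

\section{Trapped modes on a fixed configuration}\label{sec:det}

In Subsection~\ref{ssec:qm} we pass from a large solution operator to a quasimode in a ball. Subsection~\ref{ssec:overlap} shows that two solutions cannot avoid each other on the interface. We use this in Subsection~\ref{ssec:beam} to couple a trapped mode to the exterior.

We fix $\Lambda$ and work with radii in
\[
\cR=\{r:\ \|r\|_{C^{1,\gamma}}\le\Lambda+1,\ \ r_0^-/4\le r\le1\}.
\]
Constants $C,c>0$ depend only on $\Lambda$, on the data of Section~\ref{sec:model}, and on exponents that have already been fixed. They never depend on $K$, $d$, $r\in\cR$, or the degree $J$ used below. We always take $K$ larger than a threshold depending on the same quantities, and $\lambda=k^2\in[K^2/4,25K^2]$. We write $\cL=\Delta+\lambda n$ with $n=n_r$, and
\[
B=B_5,\qquad A=B_5\setminus\overline{B_4},\qquad \|\cdot\|=\|\cdot\|_{L^2(B)},\qquad \|\cdot\|_A=\|\cdot\|_{L^2(A)} .
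\]
Two standard elliptic estimates are used repeatedly. The first is
\begin{equation}\label{eq:E1}
\|w\|_{C^{0,1/2}(\overline B)}\le C\|\Delta w\|\qquad\text{for }w\in H^2(B)\cap H^1_0(B).
\end{equation}
The second states that, if $\cL w=0$ in the ball $B(x,2t)$, then on $B(x,t)$
\begin{equation}\label{eq:E2}
\sup|w|+t\sup|\nabla w|+t^{3/2}[\nabla w]_{C^{0,1/2}}\le C(1+kt)^C\,t^{-m}\|w\|_{L^1(B(x,2t))}.
\end{equation}

\subsection{Formulation on a bounded domain}\label{ssec:qm}

\begin{definition}
An \emph{$\epsilon$-quasimode} of $(r,\lambda)$ is a real function $w\in H^2(B)$ which vanishes on $A$ and satisfies $\int nw^2=1$ and $\|\cL w\|\le\epsilon$.
\end{definition}

The next lemma is an elementary variant of the passage from resonances to quasimodes \cite{Ste}.

\begin{lemma}\label{lem:qm}
Fix $Q\ge1$. If $r\in\cR$, $k\in[K,4K]$ and $\Cs(r,k)>K^{2Q+4}$, then $(r,k^2)$ has a $K^{-Q}$-quasimode.
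\end{lemma}

\begin{proof}
Take a solution of \eqref{eq:helm} with $\|u\|_{L^2(B_1)}=1$ and $\|f\|\le K^{-2Q-4}$. The Lippmann--Schwinger equation gives $|u|\le CK^2$ on $\partial B_1$. For $|x|\ge1$ we have
\[
u=|x|^{1-m/2}\sum_{\ell\ge0}H_{\alpha}(k|x|)Y_\ell(x/|x|),\qquad \alpha=\ell+m/2-1,
\]
where $H_\alpha=H^{(1)}_\alpha$ and $Y_\ell$ is a spherical harmonic of degree $\ell$. Green's formula and the Wronskian of the Bessel functions give
$\frac2\pi\sum_\ell\|Y_\ell\|_{L^2(\bbS)}^2=-\im\int f\bar u\le K^{-2Q-4}$.

By \cite[Sect.~13.74]{Wat}, $|H_\alpha(z)|$ decreases in $z>0$, and $|H_\alpha(z)|^2\le\frac2\pi(z^2-\alpha^2)^{-1/2}$ for $z>\alpha$. So $|H_\alpha(z)|\le1$ if $\alpha\le2k$ and $z\ge3k$. If $\alpha>2k$, Bessel's equation shows that the decreasing function $h(t)=|H_\alpha(e^t)|$ satisfies $h''\ge(\alpha^2-e^{2t})h\ge k^2h$ for $e^t\le\sqrt2k$. Comparison with a hyperbolic cosine gives $|H_\alpha(z)|\le2^{1-k/2}|H_\alpha(k)|$ for $z\ge\sqrt2k$. Therefore
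\[
\|u\|_{L^2(B_4\setminus B_3)}\le CK^{-Q-2}+C2^{-K/2}K^2\le CK^{-Q-2}.
\]
Let $\chi\in C_c^\infty(B_4)$ be real and equal to $1$ near $\overline{B_3}$. Caccioppoli's inequality gives $\|\cL(\chi u)\|\le CK^{-Q-1}$. It remains to normalize the real or the imaginary part of $\chi u$, whichever is larger.
\end{proof}

\begin{lemma}\label{lem:rellich}
There is $c_0>0$ with the following property. If $r\in\cR$ and $w\in H^2(B)$ is real and compactly supported, with $\frac12\le\int nw^2\le1$ and $\|\cL w\|\le1$, then $\max_\Gamma|w|\ge c_0$.
\end{lemma}

\begin{proof}
Integration by parts gives the Rellich identity
\[
\int\cL w\,\Bigl(x\cdot\nabla w+\frac{m-2}2w\Bigr)=-\lambda\int nw^2+\lambda\,\frac{n_i-1}2\int_\Gamma(x\cdot\nu)w^2 .
\]
The left side is $O(K)$, since $\|\nabla w\|\le CK$. Now divide by $\lambda$.
\end{proof}

\subsection{Overlap of two solutions on the interface}\label{ssec:overlap}

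In this subsection we fix $L\ge1$ and put $t_0=LK^{-1}\log K$. Let $w$ be a real solution of $\cL w=0$ in $B_2$. For $x\in\Gamma$ and $0<t\le t_0$, we define its size and its doubling index by
\[
U_w(x,t)=\log\sup_{B(x,t)}|w|,\qquad \cN_w(x,t)=U_w(x,50t)-U_w(x,t)+kt+1,
\]
and we use the notation $U_w$ for larger radii too. In the next two lemmas $w$ does not vanish identically on $B(x,t)$, and $\cN=\cN_w(x,t)$. It is essential that the index contains $kt$ and not $(kt)^2$, because only $e^{kt_0}$ is a power of $K$.

\begin{lemma}\label{lem:doubling}
If $x'\in\Gamma$, $|x'-x|\le4t$ and $0<t'\le t/10$, then
\[
\cN_w(x',t')\le C\cN,\qquad U_w(x',t')\ge U_w(x,t)-C\cN\log(t/t').
\]
\end{lemma}

\begin{proof}
Use the variable $z$ with origin at $x'$. Let $q=1+40kt$, $0<\sigma\le40t$, $h=(\sigma^2-|z|^2)_+$, and
\[
H(\sigma)=\int w^2h^q,\qquad I(\sigma)=\int(|\nabla w|^2-k^2nw^2)h^{q+1}=2(q+1)\int w\,(z\cdot\nabla w)h^q .
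\]
Differentiation and integration by parts give
\begin{align*}
\sigma H'&=(2q+m)H+I/(q+1),\\
\sigma I'&=(2q+m)I+4(q+1)\int(z\cdot\nabla w)^2h^q-2k^2\int nw^2h^{q+1}+k^2(n_i-1)\int_\Gamma(z\cdot\nu)w^2h^{q+1}.
\end{align*}
Where $H>0$, put $F=I/((q+1)H)$ and $\tilde F=F+(n_i+1)q$. Since $k\sigma\le q$, we have $\tilde F\ge q$.

On $\Gamma\cap\{|z|<\sigma\}$ we have $|z\cdot\nu|\le C\sigma^{1+\gamma}$. The trace inequality in $W^{1,1}$ gives
\[
\int_\Gamma w^2h^{q+1}\le C\sigma\Bigl(\int|\nabla w|^2h^{q+1}+(q+1)H\Bigr)\le C\sigma(q+1)H\tilde F .
\]
By the Cauchy--Schwarz inequality, $I^2\le4(q+1)^2H\int(z\cdot\nabla w)^2h^q$. Combining these facts yields
\[
\sigma\tilde F'\ge-C\bigl((k\sigma/q)^2+k^2\sigma^{2+\gamma}\bigr)\tilde F .
\]
As $k^2(40t_0)^{2+\gamma}\le1$, it follows that $\tilde F(\sigma)\le C\tilde F(\sigma')$ for $\sigma\le\sigma'\le40t$.

The function $P(\sigma)=\log(\sigma^{-2q-m}H(\sigma))$ satisfies $\sigma P'=F$ and, by \eqref{eq:E2},
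\[
2U_w(x',\sigma/4)-Cq\le P(\sigma)\le2U_w(x',\sigma)+C .
\]
Since $B(x,t)\subset B(x',5t)$ and $B(x',40t)\subset B(x,50t)$, we get $P(40t)-P(20t)\le C\cN$. Thus $F\le C\cN$ at some point of $[20t,40t]$, and hence, with a larger $C$, at all $\sigma\le20t$ with $H(\sigma)>0$. Integrating, we see that $H$ never vanishes and that
\[
U_w(x',t_1)-U_w(x',t_2)\le C\cN\bigl(1+\log(t_1/t_2)\bigr)\qquad\text{for }0<t_2\le t_1\le5t .
\]
Take $t_2=t'$, with $t_1=50t'$ for the first claim and $t_1=5t$ for the second.
\end{proof}

\begin{lemma}\label{lem:cauchy}
There is $x'\in\Gamma$ with $|x'-x|\le4t$ and
\begin{equation}\label{eq:cauchy}
\log\bigl(|w(x')|+t|\nabla w(x')|\bigr)\ge U_w(x,t)-C\cN .
\end{equation}
Moreover, for every integer $T\ge1$ there is $t'\in[50^{-2T}t,\,t/50]$ with $\cN_w(x',t')\le C\cN/T+C$, where $C$ is independent of $T$.
\end{lemma}

\begin{proof}
Rescale so that $x=0$ and $t=1$, which replaces $k$ by $kt$. Let $\epsilon$ be the maximum of $|w|+|\nabla w|$ on $\Gamma\cap\overline{B_4}$, and let $E=\sup_{B_8}|w|$. By \eqref{eq:E2}, $\epsilon\le e^{C(1+kt)}E$.

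Fix one side of $\Gamma$, and let $n_*$ be the value of $n$ there. In the ball $\mathcal B_4\subset\bbR^{m+1}$, define $W=w\,\exp(kt\sqrt{n_*}\,x_{m+1})$ on that side and $W=0$ on the other. Then $\Delta W$ is the sum of a single and a double layer on $(\Gamma\times\bbR)\cap\mathcal B_4$, with densities at most $e^{Ckt}\epsilon$. The Newton kernel and its gradient are locally integrable. So the potential $\Pi$ of these layers satisfies $\|\Pi\|_{L^1(\mathcal B_4)}\le e^{C(1+kt)}\epsilon$.

The function $W-\Pi$ is harmonic in $\mathcal B_4$, and it equals $-\Pi$ on a ball of radius $1/4$ inside $\mathcal B_1$. Propagation of smallness for harmonic functions (see, e.g., \cite{ARRV}) gives
\[
\|W\|_{L^1(\mathcal B_3)}\le e^{C(1+kt)}\epsilon^\vartheta E^{1-\vartheta}
\]
with an absolute $\vartheta\in(0,1)$. Adding the two sides and using \eqref{eq:E2}, we get the same bound for $\sup_{B_1}|w|$. This is \eqref{eq:cauchy}, at a point $x'$ where $\epsilon$ is attained.

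Return to the original scale. By \eqref{eq:cauchy} and \eqref{eq:E2}, for $t'\le t$,
\[
U_w(x,t)-C\cN-\log(t/t')\le U_w(x',t')\le U_w(x,t)+\cN .
\]
With $t_j=50^{-j}t$, the differences $U_w(x',t_{j-1})-U_w(x',t_j)$, $T<j\le2T$, therefore sum to at most $C\cN+CT$. Choose the smallest one, and note that $kt_j\le\cN/T$.
\end{proof}

\begin{proposition}\label{prop:overlap}
Let $r\in\cR$ and $x_0\in\Gamma$. Let $u,v$ be real solutions of $\cL w=0$ in $B_2$, each of which satisfies $\sup_{B_2}|w|\le K^L$ and $\sup_{B(x_0,t_0)}|w|\ge K^{-L}$. Then there is $x^*\in\Gamma$ with
\[
|u(x^*)|+|\nabla u(x^*)|\ge K^{-C},\qquad |v(x^*)|+|\nabla v(x^*)|\ge K^{-C}.
\]
\end{proposition}

\begin{proof}
Let $\Sigma=\cN_u+\cN_v$. At $(x_0,t_0)$ we have $\Sigma\le C\log K$ and $U_u,U_v\ge-L\log K$.

From a pair $(x,t)$ we pass to a new pair in two steps. We first apply the second part of Lemma~\ref{lem:cauchy} to $u$, and then, at the resulting pair, to $v$. In each step Lemma~\ref{lem:doubling} controls the index of the other function. The new value of $\Sigma$ is at most $C_1\Sigma/T+C_1$, with $C_1$ independent of $T$. Fix $T\ge4C_1$. As long as $\Sigma\ge4C_1$, the double step at least halves $\Sigma$. By Lemma~\ref{lem:doubling}, it lowers $U_u$ and $U_v$ by at most $C\Sigma$. Summing a geometric series, we arrive at a pair $(x,t)$ with
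\[
\Sigma\le4C_1,\qquad U_u(x,t),\ U_v(x,t)\ge-C\log K .
\]
By \eqref{eq:cauchy}, $|u|+t|\nabla u|\ge ce^{U_u(x,t)}$ at some $x'\in\Gamma$ with $|x'-x|\le4t$. The index is now bounded, so by \eqref{eq:E2} the same holds, with $c/2$, on the closed ball of radius $4t'$ about $x'$, where $t'=c't\le t/10$. Apply Lemma~\ref{lem:doubling} to $v$, and then \eqref{eq:cauchy} to $v$ at $(x',t')$. This gives a point $x^*\in\Gamma$ in that ball with $|v(x^*)|+t'|\nabla v(x^*)|\ge ce^{U_v(x,t)}$.
\end{proof}

\subsection{Coupling of a trapped mode to the exterior}\label{ssec:beam}

Let $\lambda_1(r)\le\lambda_2(r)\le\dots$ be the eigenvalues of $-\Delta u=\lambda n_ru$ in $H^1_0(B)$, with real eigenfunctions $u_j$ orthonormal in $L^2(B,n_r\dd x)$. By the min-max principle, $O(K^3)$ of them lie below any fixed multiple of $K^2$. Put $\gap_l(r)=\min_{j\ne l}|\lambda_j-\lambda_l|$. For a simple eigenvalue $\lambda=\lambda_l$ with $u=u_l$, the reduced resolvent is
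\[
Sf=\sum_{j\ne l}\frac{\int fu_j}{\lambda-\lambda_j}\,u_j .
\]
It is real and symmetric, and $\|Sf\|\le\|f\|/\gap_l$. For $f\in L^2(B)$ and $\phi\in H^2\cap H^1_0$,
\begin{equation}\label{eq:S}
\cL Sf=f-\Bigl(\int fu\Bigr)nu,\qquad \int nu\,Sf=0,\qquad S(nu)=0,\qquad \phi=\Bigl(\int nu\phi\Bigr)u+S\cL\phi .
\end{equation}

\begin{proposition}\label{prop:beam}
Fix $N_1\ge1$ and let $\eta=K^{-N_1}$. There is $N_2$ with the following property. Let $r\in\cR$, $\lambda=\lambda_l(r)\in[K^2/4,25K^2]$, $\gap_l(r)\ge\eta/4$, and let $u=u_l$ satisfy $\|u\|_A\le K^{-8}$. Then there are $x^*\in\Gamma$ and a real $g\in L^2(A)$ with $\|g\|=1$ such that $v=Sg$ solves $\cL v=0$ in $B_4$ and
\[
|u(x^*)|+|\nabla u(x^*)|\ge K^{-N_2},\qquad |v(x^*)|+|\nabla v(x^*)|\ge K^{-N_2}.
\]
\end{proposition}

\begin{proof}
Let $\chi\in C_c^\infty(B)$ satisfy $0\le\chi\le1$ and $\chi=1$ near $\overline{B_4}$. By Caccioppoli's inequality, Lemma~\ref{lem:rellich} applies to $\chi u$. So $|u(x_0)|\ge c_0$ for some $x_0\in\Gamma$.

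\smallskip
\textsl{Step 1: beams which leave the scatterer.} Let $e=x_0/|x_0|$, and let $e^\perp$ be a unit vector orthogonal to $e$. Since $r$ is Lipschitz and bounded below, there is a constant $\delta_0\in(0,\frac12)$ such that the infinite cone $x_0+\{z:z\cdot e\ge(1-2\delta_0)|z|\}$ does not meet $D_i$. Let
\[
a=L_0k^{-1}\log K,\qquad x_1=x_0+C_2\,a\,e,\qquad z=x-x_1,
\]
where $L_0=(N_1+12)/\delta_0$ and $C_2$ is a large constant. For $|z|\ge2a$ define the complex distance
\[
\xi=\sqrt{(z-\ii ae)\cdot(z-\ii ae)}=\sqrt{|z|^2-a^2-2\ii a\,z\cdot e},\qquad\re\xi>0 .
\]
We have $|\xi|\ge|z|/2$ and $\xi=|z|-\ii a\,e\cdot z/|z|+O(a^2/|z|)$. Also $|\im\xi|\le a$. Indeed, otherwise $\re\xi\,|\im\xi|\le a|z|$ would give $\re\xi<|z|$, contradicting $(\re\xi)^2-(\im\xi)^2=|z|^2-a^2$. On $D_i$ we have $z\cdot e\le(1-2\delta_0)|z|$ and $|z|\ge cC_2a$. We fix $C_2$ so that $|z|\ge4a$ and $-\im\xi\le(1-\delta_0)a$ on $D_i$.

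For $\alpha_0,\alpha_1\in\mathbb C$ with $|\alpha_0|^2+|\alpha_1|^2=1$, put
\[
\phi=\chi_0(|z|/a)\,e^{-ka}\,(\alpha_0+\alpha_1e^\perp\cdot\nabla)G_k(\xi),
\]
where $\chi_0$ is smooth, $\chi_0=0$ on $[0,2]$ and $\chi_0=1$ on $[3,\infty)$. Since $\nabla\xi\cdot\nabla\xi=1$ and $\Delta\xi=(m-1)/\xi$, the function $G_k(\xi)$ solves the free Helmholtz equation. Thus
\[
\cL\phi=g_0+f,\qquad g_0:=(\Delta+k^2)\phi,\qquad f:=\lambda(n-1)\phi,
\]
and $g_0$ is supported in $|z|\le3a$. The derivatives of $G_k(\xi)$ up to order two are bounded by $CK^3e^{-k\im\xi}$. Hence
\[
|\phi|+|\nabla\phi|\le CK^3,\qquad |g_0|\le CK^5,\qquad |f|\le CK^{5-\delta_0L_0}=C\eta K^{-7}.
\]
Green's formula on large balls and the far field of $G_k(\xi)$ give, with a constant $c_m>0$,
\begin{equation}\label{eq:flux}
\im\int g_0\bar\phi=c_mk^{m-2}\int_\bbS|\alpha_0+\ii k\alpha_1\,\theta\cdot e^\perp|^2e^{2ka(\theta\cdot e-1)}\dd\theta\ge c(ka)^{-2}\ge K^{-1}.
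\end{equation}
Here the mixed term integrates to zero, because it is odd in $\theta\cdot e^\perp$.

\smallskip
\textsl{Step 2: the beam reaches $A$.} The function $w=Sg_0$ depends linearly on $(\alpha_0,\alpha_1)$, so we can choose this pair such that $\int_Awu=0$. We have $\|w\|\le CK^5/\eta$. Let $\kappa=\int g_0u$. Pairing $\cL(\chi u)$ with $\phi$ and $\cL(\chi w)$ with $\bar\phi$, and using the antisymmetry of the commutator $[\Delta,\chi]$, we obtain
\begin{align*}
\kappa&=-\int uf-\int u\,[\Delta,\chi]\phi,\\
\int g_0\bar\phi&=\int w\bar g_0+\int w\bar f+\kappa\int\chi nu\bar\phi+\int w\,[\Delta,\chi]\bar\phi .
\end{align*}
The commutator is supported in $A$, so the first line gives $|\kappa|\le CK^{-5}$. In the second line, $\int w\bar g_0$ is real. Taking imaginary parts and using \eqref{eq:flux} yields $K^{-1}\le CK^{-2}+CK^3\|w\|_A$. Thus $\|w\|_A\ge cK^{-4}$.

\smallskip
\textsl{Step 3: reciprocity.} Let $g$ be the normalized real or imaginary part of $w|_A$, whichever is larger. Then $\int gu=0$, so $v=Sg$ solves $\cL v=g$, and $g$ vanishes in $B_4$. By symmetry of $S$,
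\[
\Bigl|\int g_0v\Bigr|=\Bigl|\int gw\Bigr|\ge cK^{-4}.
\]
Hence $|v|\ge K^{-10}$ at some point within distance $(C_2+3)a$ of $x_0$. By \eqref{eq:E1}, $|u|+|v|\le CK^2/\eta$ in $B$. Proposition~\ref{prop:overlap}, with $L$ large enough, completes the proof.
\end{proof}

\section{Dependence of trapped modes on the random interface}\label{sec:prob}

Subsection~\ref{ssec:bump} constructs localized shape variations. We use them in Subsection~\ref{ssec:spacing} to show that a trapped mode rarely belongs to a cluster of eigenvalues, and in Subsection~\ref{ssec:isolated} to show that an isolated eigenfunction is rarely trapped. Theorem~\ref{thm:main} is proved in Subsection~\ref{ssec:proof}.

\subsection{Localized shape variations}\label{ssec:bump}

The expansion of $r(\By)$ has no constant mode. We make up for it with an auxiliary dilation. Let $s$ be uniform on $[\frac12,1]$ and independent of $\By$. We write $\omega=(s,\By)$, denote its law by $\bbP$, and put $r_\omega=s\,r(\By)$. Scaling \eqref{eq:helm} gives
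\begin{equation}\label{eq:scale}
\Cs(r_\omega,k/s)\ge\tfrac14\Cs(r(\By),k).
\end{equation}

For $\theta_0\in\bbS$ and a large integer $J$, let $\beta$ be the multiple of $(1+\theta\cdot\theta_0)^J$ with $\int_\bbS\beta=1$. Since $1+\theta\cdot\theta_0=2(1-|\theta-\theta_0|^2/4)$,
\begin{equation}\label{eq:beta}
cJ^{1/2}\le\beta(\theta_0)=\max\beta\le CJ,\qquad \int_\bbS\beta\,|\theta-\theta_0|\le CJ^{-1/2},\qquad \|\beta\|_{L^3}\le\beta(\theta_0)^{2/3}.
\end{equation}
We set $\tau_J=J^{-2p'-7}$.

\begin{lemma}\label{lem:bump}
Let $d\ge d_J$. Freeze $y_j$ for $j>d_J$, and use the coordinates $\zeta=(s,sy_1,\dots,sy_{d_J})$. There are a vector $W$ and a function $V$ with $\|V-\beta\|_{L^\infty}\le CJ^{-1/2}$, both independent of $\zeta$, such that the following holds for $|\tau|\le\tau_J$.
\begin{enumerate}[(i)]
\item Replacing $\zeta$ by $\zeta+\tau W$ replaces $r_\omega$ by $r_\omega+\tau V$. It changes each coordinate of $\zeta$ and of $\omega$ by at most $CJ^{-6}$.
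\item Let $r$ and $r'=r+\tau V$ belong to $\cR$, and let $|x_*-r(\theta_0)\theta_0|\le1/J$. Then, for $f\in C^{0,1/2}(\overline B)$,
\begin{equation}\label{eq:layer}
\int(n_{r'}-n_r)f=(n_i-1)\,\tau\Bigl(|x_*|^{m-1}f(x_*)+O\bigl(J^{-1/4}\|f\|_{C^{0,1/2}}\bigr)\Bigr).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
We have $r_\omega=\zeta_0\tilde r+\sum_{j\le d_J}b_j\zeta_j\psi_j$, where $\tilde r=r_0+\sum_{j>d_J}b_jy_j\psi_j$. Convolving $r_0$ with the kernel $\beta$ gives a spherical polynomial $P$ of degree at most $J$ with $\int P=\int r_0$. By \eqref{eq:beta} and $p>3/2$, we have $\|\tilde r-P\|_{L^\infty}\le CJ^{-1/2}$.

Let $c_*=1/\int r_0$. The polynomial $\beta-c_*P$ has mean zero and bounded $L^1$-norm. So it equals $\sum_{j\le d_J}c_j\psi_j$ with $|c_j|\le C\|\psi_j\|_{L^2}^{-2}\le CJ$. Take
\[
W=(c_*,\,c_1/b_1,\dots,c_{d_J}/b_{d_J}),\qquad V=\beta+c_*(\tilde r-P).
\]
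The entries of $W$ are at most $CJ^{2p'+1}$, which proves (i).

The left side of \eqref{eq:layer} equals $(n_i-1)\int_\bbS\int_{r(\theta)}^{r'(\theta)}f(t\theta)t^{m-1}\dd t\dd\theta$. Since $|\tau V|\le1/J$, the integrand differs from $|x_*|^{m-1}f(x_*)$ by at most $C\|f\|_{C^{0,1/2}}(|\theta-\theta_0|+1/J)^{1/2}$. Now use \eqref{eq:beta} and Jensen's inequality.
\end{proof}

\subsection{Level spacing}\label{ssec:spacing}

For $\eta\in(0,1)$, let $\mathcal E(\eta)$ be the set of $\omega$ with $\|r(\By)\|_{C^{1,\gamma}}\le\Lambda$ for which some $\lambda\in[K^2,16K^2]$ has both of these properties:
\begin{itemize}
\item $(r_\omega,\lambda)$ has an $\eta$-quasimode;
\item at least two eigenvalues $\lambda_j(r_\omega)$, counted with multiplicity, lie in $[\lambda-\eta,\lambda+\eta]$.
\end{itemize}
Quasimodes are bounded in $H^2$, so this set and its subsets used below are closed in the product topology.

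\begin{proposition}\label{prop:spacing}
For every $M\ge1$ there is $N_1$ such that $\bbP(\mathcal E(K^{-N_1}))\le K^{-M-1}$ whenever $d\ge K^{N_1}$.
\end{proposition}

\begin{proof}
Let $J=\lceil K^{4M+84}\rceil$ and $\tau=\tau_J$. Choose $N_1$ so that $\eta=K^{-N_1}\le\tau J^{-1/4}$. Then $d\ge d_J$.

By \eqref{eq:E1}, a quasimode $w$ has $\|w\|_{C^{0,1/2}}\le CK^2$. By Lemma~\ref{lem:rellich}, it therefore satisfies $|w(r_\omega(\theta_0)\theta_0)|\ge c_0/2$ for some $\theta_0$ in a fixed $K^{-5}$-net of $\bbS$ with at most $CK^{10}$ points. Fix such a $\theta_0$, and let $\mathcal E'$ be the part of $\mathcal E(\eta)$ where the quasimode can be chosen with this property. Condition on $y_j$ for $j>d_J$, and use the coordinates of Lemma~\ref{lem:bump}. We claim that, for every $\zeta$, the set $\mathcal T=\{t\in[0,1]:\zeta+t\tau W\in\mathcal E'\}$ satisfies
\begin{equation}\label{eq:T}
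|\mathcal T|\le CK^9J^{-1/4}.
\end{equation}

For $t\in\mathcal T$, let $n^t$, $\lambda^t$ and $w^t$ be the corresponding coefficient, energy and quasimode. Fix $t_*\in\mathcal T$. Let $(\lambda_j,u_j)$ be the eigenpairs for $t_*$, and let $x_*$ be the point of that interface in the direction $\theta_0$. In this direction all the interfaces are within $1/J$ of $x_*$. So $|w^t(x_*)|\ge c_0/4$ for all $t\in\mathcal T$.

For $t\in\mathcal T$, a combination $f$ of two eigenfunctions for $n^t$ satisfies
\[
f(x_*)=0,\qquad\|f\|=1,\qquad\|(\Delta+\lambda^tn^t)f\|\le C\eta .
\]
Its coefficients $f_j=\int n^{t_*}fu_j$ obey $\sum f_j^2\ge1$ and $\sum\lambda_jf_j^2=\|\nabla f\|^2\le CK^2$. Hence there is $j=j(t)$ with $\lambda_j\le CK^2$ and $|f_j|\ge cK^{-3/2}$. Green's formula gives
\[
(\lambda^t-\lambda_j)f_j+\lambda^t\int(n^t-n^{t_*})fu_j=O(\eta).
\]
Since $f(x_*)=0$, \eqref{eq:layer} bounds the integral by $CK^4\tau J^{-1/4}$. Thus $|\lambda^t-\lambda_{j(t)}|\le K^8\tau J^{-1/4}$.

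Suppose now that $j(t)=j(t')$. Green's formula for the two quasimodes gives
\[
\lambda^t\int(n^t-n^{t'})w^tw^{t'}=O\bigl(\eta+|\lambda^t-\lambda^{t'}|\bigr)=O\bigl(K^8\tau J^{-1/4}\bigr).
\]
By \eqref{eq:layer}, the left side has modulus at least $cK^2\tau|t-t'|$. So $|t-t'|\le CK^6J^{-1/4}$. There are at most $CK^3$ possible indices $j$, and \eqref{eq:T} follows.

The density of $\zeta$ is $2\cdot\mathbf 1_{[1/2,1]}(\zeta_0)\prod_{j=1}^{d_J}(2\zeta_0)^{-1}\mathbf 1_{|\zeta_j|\le\zeta_0}$. Changing one factor at a time, we see that a translation by $t\tau W$ changes it by at most $Cd_JJ^{-6}$ in $L^1$. Averaging over $t\in[0,1]$ and using \eqref{eq:T} gives $\bbP(\mathcal E')\le CK^9J^{-1/4}+CJ^{-4}$. The sum over the net is at most $CK^{19}J^{-1/4}\le K^{-M-1}$.
\end{proof}

\subsection{Isolated eigenvalues}\label{ssec:isolated}

We now fix $N_1$ and put $\eta=K^{-N_1}$ and $\rho=\eta K^{-8}$. Let $d_*\le d$ be finite; no constant below depends on it. Freeze $y_j$ for $j>d_*$ and write $y_0=s$. For $0\le j\le d_*$, divide the range of $y_j$ into intervals of length between $\rho(1+j)^{-2}$ and $2\rho(1+j)^{-2}$. This divides the parameter space into closed boxes. We call a box $\mathcal Q$ \textsl{$l$-admissible} if it contains a point $\omega^*=(s^*,\By^*)$ with
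\[
\|r(\By^*)\|_{C^{1,\gamma}}\le\Lambda,\qquad \lambda_l(r_{\omega^*})\in[K^2-1,16K^2+1],\qquad\gap_l(r_{\omega^*})\ge\eta/2 .
\]
For $\omega\in\mathcal Q$, we write $r,n,\lambda,u,S$ for the radius, the coefficient, the $l$-th eigenpair and its reduced resolvent. We add primes for $\omega'$ and $\omega''$, and a subscript $\omega$ when needed.

\begin{lemma}\label{lem:box}
Let $\mathcal Q$ be $l$-admissible. The signs of the eigenfunctions can be chosen so that, for all $\omega,\omega'\in\mathcal Q$:
\begin{enumerate}[(i)]
\item $r\in\cR$, $\lambda\in[K^2/4,25K^2]$, $\gap_l(r)\ge\eta/4$ and $\int nuu'\ge\frac12$;
\item the map $t\mapsto u_{\omega'+t(\omega-\omega')}|_A\in L^2(A)$ extends holomorphically from $[0,1]$ to $|t|\le K$, with norm at most $C$;
\item if $\|g\|=1$, then
\[
|\lambda-\lambda'|+\|u-u'\|_{L^\infty}+\|Sg-S'g\|_{L^\infty}\le K^C\|r-r'\|_{L^3(\bbS)} .
\]
\end{enumerate}
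\end{lemma}

\begin{proof}
For complex $|t|\le K$, let $X=r_{\omega'+t(\omega-\omega')}-r_{\omega^*}$. It is a polynomial in $t$. Since $\sum_jb_j(1+j)^{-2}\|\psi_j\|_{C^2}\le C$, we have $\|X\|_{C^{1,\gamma}}\le CK\rho\le\eta K^{-6}$.

We use the mapping approach \cite{XT,HSSS}. Let $\Phi(x)=x+\chi_1(|x|)X(x/|x|)\,x/|x|$, where $\chi_1\in C_c^\infty(0,2)$ equals $1$ on $[r_0^-/4,1]$. For real $X$, pulling back by $\Phi$ turns the eigenvalue problem into
\[
\int\mathcal A\nabla\hat u\cdot\nabla\hat v=\lambda\int n_{\omega^*}\mathcal J\,\hat u\hat v\qquad\text{for all }\hat v\in H_0^1(B),
\]
with $\mathcal J=\det D\Phi$ and $\mathcal A=\mathcal JD\Phi^{-1}D\Phi^{-\top}$. These coefficients are holomorphic in $X$, and they differ from $1$ and from the identity by at most $C\eta K^{-6}$. The min-max principle gives the claims on $\lambda$ and on the gap.

Write the problem as $\Theta_X\hat u=\lambda^{-1}\hat u$, with a compact operator $\Theta_X$ on $H^1_0(B)$. The operator $\Theta_0$ is self-adjoint, and its $l$-th eigenvalue is separated from the rest of the spectrum by $c\eta K^{-4}$. Also $\|\Theta_X-\Theta_0\|\le C\eta K^{-6}$. So the Riesz projector $P_X$ is holomorphic, of rank one, and $\|P_X-P_0\|\le CK^{-2}$. Hence
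\[
\hat u_X=P_Xu_{\omega^*}\Big/\Bigl(\int n_{\omega^*}\mathcal J\,(P_Xu_{\omega^*})^2\Bigr)^{1/2}
\]
is holomorphic and within $C/K$ of $u_{\omega^*}$ in $L^2(B)$. For real $X$ we choose the eigenfunction $\hat u_X\circ\Phi^{-1}$. It equals $\hat u_X$ on $A$, and by \eqref{eq:E1} it is within $C/K$ of $\hat u_X$ everywhere. This proves (i) and (ii).

For (iii), let $\delta=\|r-r'\|_{L^3}$ and
\[
\|f\|_*=\sup_{x\in B}\int_B|x-x'|^{-(m-1)/2}|f(x')|\dd x' .
\]
Then $c\|f\|_{L^1}\le\|f\|_*\le C\|f\|$. The kernel $|\theta-\theta'|^{-(m-1)/2}$ belongs to $L^{3/2}(\bbS)$, so polar coordinates and H\"older's inequality give $\|n-n'\|_*\le C\delta$.

By \eqref{eq:E1}, $S$ maps $L^2$ to $L^\infty$ with norm at most $K^C$. By symmetry, $\|Sf\|\le K^C\|f\|_{L^1}$. So \eqref{eq:S} gives $\|\Delta Sf\|_*\le K^C\|f\|_*$. The Dirichlet Green function of $B$ is at most $C|x-x'|^{-(m-1)/2}$, and therefore
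\[
\|Sf\|_{L^\infty}\le K^C\|f\|_* .
\]
Green's formula gives $(\lambda-\lambda')\int nuu'=\lambda'\int(n'-n)uu'$. Thus $|\lambda-\lambda'|\le K^C\delta$, and $q=\lambda n-\lambda'n'$ satisfies $\|q\|_*\le K^C\delta$. By \eqref{eq:S}, $u'=\alpha u+S(qu')$ with $\alpha\ge\frac12$ and
\[
\alpha^2=\int n(u')^2-\int n\,|S(qu')|^2=1+O(K^C\delta).
\]
This bounds $u-u'$, and shows that $q_1=nu-n'u'$ satisfies $\|q_1\|_*\le K^C\delta$. Finally, for $v'=S'g$, \eqref{eq:S} gives
\[
v'-Sg=\Bigl(\int q_1v'\Bigr)u+\Bigl(\int gu'\Bigr)Sq_1+S(qv'),
\]
and each term on the right is at most $K^C\delta$.
\end{proof}

\begin{proposition}\label{prop:leak}
There is $N_3$ such that, if $d_*\ge K^{N_3}$, every $l$-admissible box contains a point $\omega$ with $\|u_\omega\|_A\ge K^{-N_3}$.
\end{proposition}

\begin{proof}
Suppose that $\|u_\omega\|_A<K^{-N_3}$ on the whole box $\mathcal Q$, where $N_3\ge8$ will be chosen last. Let $\omega$ be the center of $\mathcal Q$. Proposition~\ref{prop:beam} provides $g$, $v=Sg$ and $x^*$.

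We apply Lemma~\ref{lem:bump} twice, with degrees $J_2\ge J_1\ge1/\rho$ such that $d_{J_2}\le d_*$. For $J\in\{J_1,J_2\}$, the sides of $\mathcal Q$ with index $j\le d_J$ have length at least $cJ^{-5}$, while the coordinates change by at most $CJ^{-6}$. So both variations keep us inside $\mathcal Q$.

\smallskip
\textsl{Step 1: moving the interface to a point where $uv$ is not small.} Let $h=\tau_{J_1}$. On $B(x^*,h)$, the functions $u$ and $v$ differ from their affine Taylor polynomials by at most $K^Ch^{3/2}$, by \eqref{eq:E2}. For a small $c$, each of these polynomials has modulus at least $3chK^{-N_2}$ on more than half of the ball. If $J_1$ is a large enough power of $K$, we thus find $z\in B(x^*,h)$ with
\[
|u(z)|,\ |v(z)|\ge2chK^{-N_2}.
\]
Apply Lemma~\ref{lem:bump} with $J=J_1$, $\theta_0=z/|z|$ and $\tau=(|z|-r(\theta_0))/V(\theta_0)$. This is allowed, since $|\tau|\le Ch/\beta(\theta_0)\le\tau_{J_1}$. We obtain $\omega'\in\mathcal Q$ whose interface passes through $z$. By \eqref{eq:beta},
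\[
\|r'-r\|_{L^3}\le Ch\,\beta(\theta_0)^{-1/3}\le ChJ_1^{-1/6}.
\]
By Lemma~\ref{lem:box}(iii), $u'$ and $v'=S'g$ differ from $u$ and $v$ by at most $K^ChJ_1^{-1/6}$. We now fix $J_1$ as a power of $K$, rounded up, so large that
\begin{equation}\label{eq:lower}
|u'(z)v'(z)|\ge c^2h^2K^{-2N_2}.
\end{equation}

\smallskip
\textsl{Step 2: the golden rule.} Apply Lemma~\ref{lem:bump} at $\omega'$ with $J=J_2$, the same $\theta_0$, and $\tau=\tau_{J_2}$. This gives $\omega''\in\mathcal Q$ with $\|r''-r'\|_{L^3}\le C\tau J_2$. We compute $\int u''(\Delta+\lambda'n')v'$ first from \eqref{eq:S} and then from the equation for $u''$. Since $\int n'u'v'=0$, the result is
\[
\int gu''-\int gu'\int n'u'u''=(\lambda'-\lambda'')\int n'(u''-u')v'-\lambda''\int(n''-n')u''v' .
\]
The left side is $O(K^{-N_3})$, because $g$ is supported in $A$. By Lemma~\ref{lem:box}(iii), the first term on the right is at most $K^C\tau^2J_2^2$, and $|u''(z)-u'(z)|\le K^C\tau J_2$. We evaluate the last term by \eqref{eq:layer} with $x_*=z$. Dividing by $\tau$, we find
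\[
|u'(z)v'(z)|\le CK^{-N_3}/\tau_{J_2}+K^CJ_2^{-1/4},
\]
with $C$ independent of $J_2$ and $N_3$. Choose first $J_2$ as a large power of $K$, and then $N_3$ large, with $K^{N_3}\ge d_{J_2}$. This contradicts \eqref{eq:lower}.
\end{proof}

\begin{corollary}\label{cor:sublevel}
Let $d_*=\lceil K^{N_3}\rceil\le d$. For every $l$-admissible box $\mathcal Q$ and every $\epsilon>0$,
\[
\bigl|\{\omega\in\mathcal Q:\|u_\omega\|_A\le\epsilon\}\bigr|\le K^C\epsilon^{1/(2N_3+1)}\,|\mathcal Q| .
\]
\end{corollary}

\begin{proof}
Let $\omega'$ be the point from Proposition~\ref{prop:leak}. For $\omega\in\mathcal Q$, the function
\[
f(t)=\|u_{\omega'}\|_A^{-1}\int_Au_{\omega'}\,u_{\omega'+t(\omega-\omega')}
\]
is holomorphic and bounded by $C$ on $|t|\le K$, and $|f(0)|\ge K^{-N_3}$. By Jensen's formula it has $Z\le2N_3+1$ zeros $t_1,\dots,t_Z$ in $|t|\le\sqrt K$. Write $f=f_1\prod_j(t-t_j)$. The maximum principle gives $|f_1|\le C$, and $|f_1(0)|\ge K^{-N_3-Z/2}$. Harnack's inequality for $\log(C/|f_1|)$ in $|t|<\sqrt K$ then gives $|f_1|\ge K^{-C}$ on $[0,1]$. Hence $\{t\in[0,1]:|f(t)|\le\epsilon\}$ has measure at most $K^C\epsilon^{1/(2N_3+1)}$.

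This bounds the proportion of every segment from $\omega'$ to $\partial\mathcal Q$ on which $\|u\|_A\le\epsilon$. As in \cite{BG}, we integrate in polar coordinates about $\omega'$. This costs a factor equal to the dimension $d_*+1\le K^C$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{ssec:proof}

Given $\Lambda$ and $M$, take $N_1$ from Proposition~\ref{prop:spacing} and put $\eta=K^{-N_1}$. Then take $N_3$ from Proposition~\ref{prop:leak}. Let $Q\ge N_1+1$, $\epsilon=K^{-Q}$ and $N=\max\{2Q+5,N_3+1\}$.

Let $\By$ belong to the set in (i), and let $s\in[\frac12,1]$ be arbitrary. By \eqref{eq:scale} and Lemma~\ref{lem:qm}, $(r_\omega,\lambda)$ has an $\epsilon$-quasimode $w=\sum_jw_ju_j$ for some $\lambda\in[K^2,16K^2]$. Then
\[
\sum_jw_j^2=1,\qquad\sum_j(\lambda_j-\lambda)^2w_j^2\le\epsilon^2 .
\]
So $|\lambda_l-\lambda|\le\epsilon$ for some $l\le CK^3$. If $\omega\notin\mathcal E(\eta)$, all other eigenvalues are farther than $\eta$ from $\lambda$. In that case $\gap_l\ge\eta/2$, so $\omega$ lies in an $l$-admissible box. Moreover $\|w-w_lu_l\|\le\epsilon/\eta$ and $|w_l|\ge\frac12$. Since $w$ vanishes on $A$, we get $\|u_l\|_A\le2\epsilon/\eta$.

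We sum Corollary~\ref{cor:sublevel} over the boxes and over $l$, and integrate over the frozen coordinates. Together with Proposition~\ref{prop:spacing}, this bounds the measure in (i) by
\[
K^{-M-1}+K^C\bigl(K^{N_1-Q}\bigr)^{1/(2N_3+1)},
\]
with $C$ independent of $Q$. For large $Q$ this is at most $K^{-M}$, which proves (i).

For (ii), fix an integer $\Lambda$ and apply (i) with $M=1$ and $K=2^j$. By the Borel--Cantelli lemma, almost every $\By$ with $\|r(\By)\|_{C^{1,\gamma}}\le\Lambda$ satisfies $\Cs(r(\By),k)\le k^N$ for all large $k$. Continuity in $k$ covers the remaining compact range. The norm $\|r(\By)\|_{C^{1,\gamma}}$ is almost surely finite, and it is uniformly bounded if $m=3$ or $p>2$. \qed

\section{Deep neural network surrogates}\label{sec:NN}

We return to the quantity of interest of \cite{Sca}. Let $u(\By,k;\cdot)$ be the total field for an incident plane wave $u_{\rm inc}$ with fixed direction and unit amplitude, so that $(I-T_k)u=u_{\rm inc}$ in $B_1$. For points $x_1,\dots,x_{N_p}\in B_1$, which the interface may cross, let
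\[
q(\By,k)=\bigl(|u(\By,k;x_j)|\bigr)_{j=1}^{N_p}.
\]
The construction below emulates a linear solver, as in \cite{KPRS}. What Theorem~\ref{thm:main} adds is that polynomially many shape parameters suffice at all wavenumbers at once, including those of the resonant peaks.

\begin{corollary}\label{cor:NN}
Let the assumptions of Theorem~\ref{thm:main} hold, $d=\infty$ and $\delta\in(0,1)$. There are a set $\mathcal G\subset\mathcal P_\infty$ with $\mu(\mathcal G)\ge1-\delta$ and a constant $C$, both depending on $\delta$, with the following property. For all $K\ge2$, $\varepsilon\in(0,\frac12)$ and $x_1,\dots,x_{N_p}\in B_1$, there is a ReLU network with at most $N_p(K/\varepsilon)^C$ nonzero weights whose inputs are $k$ and at most $(K/\varepsilon)^C$ coordinates of $\By$. It approximates every component of $q(\By,k)$ within $\varepsilon$, for all $\By\in\mathcal G$ and all $k\in[1,K]$.
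\end{corollary}

\begin{proof}
Choose $\mathcal G$ so that \eqref{eq:main} holds on it with a common constant and a common exponent. For $1\le k\le K$, convolution with $G_k$ maps $L^2(B_1)$ to $L^\infty(B_1)$ with norm at most $C$, and to $C^{0,1/2}(\overline{B_1})$ with norm at most $CK^2$. From \eqref{eq:LS} and $(I-T_k)^{-1}=I+T_k(I-T_k)^{-1}$, we see that $(I-T_k)^{-1}$ has norm at most $K^C$ on $L^\infty(B_1)$.

Divide $B_1$ into $O(h^{-m})$ cells of diameter at most $h$, with a nonzero point $\xi_a$ in each. Let $r_h$ be the radius truncated after $\lceil1/h\rceil$ terms. On the cell $a$, replace the indicator function of $D_i$ by
\[
\sigma_a(\By)=\min\bigl\{1,\max\{0,(r_h(\By;\xi_a/|\xi_a|)-|\xi_a|)/h\}\bigr\},
\]
which a ReLU network represents exactly. Since $p>3/2$, the radii are uniformly bounded in $C^{0,1/2}$ and $|r-r_h|\le Ch^{1/2}$. So this replacement has $L^2$-error at most $Ch^{1/4}$.

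Collocation at the points $\xi_a$ then gives an operator with piecewise constant values which differs from $T_k$ by at most $CK^4h^{1/4}$ on $L^\infty(B_1)$. Take $h=(\varepsilon/K)^{C}$ with $C$ large. We obtain a linear system whose solution is uniformly within $\varepsilon/2$ of $u$. We write it as a real system with matrix $\mathbf A$. The size of $\mathbf A$ and the spectral norms of $\mathbf A$ and $\mathbf A^{-1}$ are polynomial in $K/\varepsilon$.

The entries of $\mathbf I-\mathbf A$ are products of a number $\sigma_a(\By)$ and a function of $k$. These functions, and the entries of the right-hand side, have polynomial Lipschitz constants, so we can replace them by piecewise linear interpolants. ReLU networks approximate products with size logarithmic in the inverse tolerance and in the range \cite{Yar}. By \cite[Thm.~3.8]{KPRS}, they approximate $\mathbf E\mapsto(\mathbf I-\mathbf E)^{-1}$ on $\|\mathbf E\|_2\le1-\delta'$ with size polynomial in the dimension, in $1/\delta'$ and in the inverse tolerance. We apply this to
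\[
\mathbf A^{-1}=\alpha(\mathbf I-\mathbf E)^{-1}\mathbf A^\top,\qquad\mathbf E=\mathbf I-\alpha\mathbf A^\top\mathbf A,
\]
where $\alpha$, $\delta'$ and all tolerances are suitable powers of $\varepsilon/K$. Finally, for each $x_j$ we select the cell containing it and interpolate the modulus, a Lipschitz function of two real variables.
\end{proof}

\section{Conclusions}

For star-shaped scatterers with $n_i>1$, superalgebraic growth of the solution operator has been the reason to assume nontrapping in shape uncertainty quantification. We have shown that this growth has probability zero in the usual random interface model, in two and three dimensions, when the amplitudes obey two-sided algebraic bounds with $p>3/2$. The many small modes which make the parameter space high-dimensional are also what lets trapped waves escape. As a consequence, outside one set of shapes of small probability, point values have network surrogates whose size is polynomial in the largest wavenumber and in the inverse tolerance.

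Our proof does not give the optimal exponent, and Corollary~\ref{cor:NN} concerns the existence of networks and not their training. We have also not treated a jump in the principal coefficient ($\alpha_i\ne1$ in \cite{Sca}), decay rates $p\le3/2$, or scatterers which are not star-shaped.

\end{document}
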